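# Certifying Nash Equilibria of Constrained Quadratic Games under Partial-Decision Information: An Exact Graph Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output regulation approaches to Nash equilibrium (NE) seeking drive to zero an error that each agent computes from a constraint multiplier and consensus estimates of the other decisions. This paper asks whether a vanishing error implies convergence to the NE. For strongly monotone quadratic games with local equality constraints, we determine, on every connected, undirected, unweighted graph, the largest relative skewness of the pseudo-gradient up to which this implication always holds. For every consensus gain, the threshold is infinite on complete graphs, equals $\sqrt{N+1/(N-1)}$ on the star with $N\ge3$ agents, and is zero on all other graphs. Above it, there are games whose decisions oscillate or diverge while every error is identically zero. We then consider stabilizable linear agents that satisfy the usual rank condition and share an internal model of constants and sinusoids. For any such quadratic game with a nonsingular KKT matrix, monotone or not, a zero-error oscillation at an internal model frequency is the only obstruction to NE seeking by static decentralized gains. Finally, a multiplier-free error restores a positive threshold, which we compute exactly on vertex-transitive graphs.

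## 1 Introduction

Many networked control tasks can be posed as games whose players are dynamical systems and whose desired operating point is an NE. This point is not known in advance, so it cannot serve as a reference signal. A controller must instead regulate a computable substitute for the distance to equilibrium.

Lawrence et al. (2021) formalized such substitutes for optimization as *optimality models*: filters whose output vanishes at a constant steady state only if that state is optimal. For network games in which agents measure the decisions that affect them, Guo and De Persis (2021) used partial gradients as regulation errors.

Under *partial-decision information*, gradients must be evaluated at estimates. Convergence has been obtained through time-scale separation (Ye and Hu, 2017), passivity and connectivity conditions (Gadjov and Pavel, 2019; Romano and Pavel, 2020), and adaptive gains (De Persis and Grammatico, 2019). For linear agents with constant disturbances, Romano and Pavel (2025) combined an NE model with a communication protocol and a stabilizer. Wang et al. (2026) added an internal model for nonconstant disturbances and proposed a data-driven synthesis.

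Nonconstant signals raise a new question. Consensus estimates are exact for constant decisions but lag behind moving ones. Each agent could therefore be stationary with respect to its own outdated picture of the others while the group never settles. *When does a vanishing regulation error certify the NE?*

We answer this in terms of a skew index $\kappa$, which is zero exactly for potential games. The contributions are as follows.

- For strongly monotone quadratic games with local equality constraints, we find the exact certification threshold for $\kappa$ on every connected, undirected, unweighted graph. It is $\infty$ on complete graphs, $\sqrt{N+1/(N-1)}$ on stars, and $0$ otherwise (Theorem 4.1).
- Under standard plant assumptions, a common internal model of constants and sinusoids, and a nonsingular KKT matrix, we give a necessary and sufficient condition for static decentralized gains to achieve NE seeking (Theorem 5.1).
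- For strongly monotone games on noncomplete graphs, a multiplier-free error certifies the NE whenever $\kappa^2\le(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$, where the $\lambda_k$ are the Laplacian eigenvalues. This bound is exact on vertex-transitive graphs (Theorem 6.1).

These results relate to the closest earlier work in the following ways.

- **Compared with Lawrence et al. (2021) and Romano and Pavel (2025),** we study the error along arbitrary trajectories. The failure found here is invisible at constant steady states.
- **Compared with Wang et al. (2026),** whose architecture we adopt, we characterize exactly when it can be stabilized. Their standing assumptions do not suffice, even for games of arbitrarily small skew index.
- **Compared with Ghosh (2026, Theorem 4.4),** who proves convergence of continuous best response in strongly monotone games with bilinear interactions, we study responses to estimates on an arbitrary graph. His result essentially covers our complete-graph case without constraints.

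### 1.1 Notation

The imaginary unit is $\mathrm i$. The symbols $Y^{\mathsf H}$, $Y^\dagger$ and $\|Y\|$ denote the conjugate transpose, pseudoinverse and spectral norm. The all-ones vector is $\mathbf 1$, and $\operatorname{col}(\cdot)$ stacks vectors. Let $\mathbb H=\{s\ne0:\operatorname{Re}s\ge0\}$ and
$$\Theta=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \zeta=\frac1{\sqrt2}\begin{bmatrix}1\\-\mathrm i\end{bmatrix},$$
so that $\Theta\zeta=\mathrm i\zeta$. For $x\in\mathbb C^2$, the unique real matrix mapping $\zeta$ to $x$ is $2\operatorname{Re}(x\zeta^{\mathsf H})$.

## 2 Problem Formulation

Consider $N\ge2$ agents
$$\dot x_i=A_ix_i+B_iu_i+D_iw_i,\qquad y_i=C_ix_i\in\mathbb R^{p_i},\qquad \dot w_i=E_iw_i. \tag{1}$$
They communicate over a graph $G$ with adjacency matrix $[a_{ij}]$ and Laplacian $L$.

**Assumption 2.1.** $G$ is connected and undirected, with unit edge weights.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$, with real orthonormal eigenvectors $\phi_k$.

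Up to terms independent of $y_i$, agent $i$ solves
$$\min_{y_i}\ J_i=\tfrac12y_i^\top Q_{ii}y_i+y_i^\top\Big(F_i+\sum_{j\ne i}Q_{ij}y_j\Big)\quad\text{s.t.}\quad R_iy_i=h_i,$$
where $Q_{ii}=Q_{ii}^\top\succ0$. Each $R_i$ has full row rank, and an agent may have no constraint. Put $Q=[Q_{ij}]$, $Q_D=\operatorname{blkdiag}(Q_{ii})$ and $R=\operatorname{blkdiag}(R_i)$. The NE is characterized by the KKT system
$$Qy^*+F+R^\top\varsigma^*=0,\qquad Ry^*=h. \tag{2}$$

**Assumption 2.2.** The coefficient matrix of (2) is nonsingular.

Assumptions 2.1 and 2.2 hold throughout. The game is *strongly monotone* if $S:=(Q+Q^\top)/2\succ0$, in which case Assumption 2.2 is automatic.

**Definition 2.1.** The *skew index* of a square matrix $M$ with positive definite Hermitian part is
$$\kappa(M)=\max_{x\ne0}\frac{|\operatorname{Im}x^{\mathsf H}Mx|}{\operatorname{Re}x^{\mathsf H}Mx},$$
where $x$ ranges over complex vectors.

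This is the tangent of the usual sector angle. It is continuous and invariant under congruence, and the index of a direct sum is the largest index of its summands. With $W=Q-S$, we have $\kappa(Q)=\|S^{-1/2}WS^{-1/2}\|$. Since $\|S^{-1/2}QS^{-1/2}\|^2=1+\kappa(Q)^2$,
$$|a^{\mathsf H}Qb|^2\le(1+\kappa(Q)^2)\,(a^{\mathsf H}Sa)(b^{\mathsf H}Sb). \tag{3}$$

In the architecture of Wang et al. (2026), agent $i$ holds estimates $\hat y^i_j$, with $\hat y^i_i=y_i$. It runs the communication protocol and NE model
$$\dot{\hat y}{}^i_j=\delta\sum_ka_{ik}(\hat y^k_j-\hat y^i_j),\qquad j\ne i, \tag{4}$$
$$\dot\varsigma_i=R_iy_i-h_i,\qquad e_i=\sum_jQ_{ij}\hat y^i_j+F_i+R_i^\top\varsigma_i, \tag{5}$$
where $\delta>0$ is the consensus gain.

Let $\Omega\subset\mathrm i\mathbb R$ be a finite set that contains $0$ and is closed under conjugation. In modal coordinates, a $p_i$-copy internal model with spectrum $\Omega$ is
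$$\dot\eta_{i,\sigma}=\sigma\eta_{i,\sigma}+e_i,\qquad \eta_{i,\bar\sigma}=\overline{\eta_{i,\sigma}},\qquad\sigma\in\Omega. \tag{6}$$
With $\eta_i$ denoting its real state, the controller is
$$u_i=K_i\operatorname{col}(x_i,\hat y^i_{-i},\varsigma_i,\eta_i). \tag{7}$$

**Definition 2.2.** The NE model is *faithful* if, for every continuous signal $y$ and every initial state of (4)–(5), $e(t)\to0$ implies $y(t)\to y^*$.

**Problem 1.** Given $G$, find the largest skew index up to which every strongly monotone game has a faithful NE model.

**Problem 2.** Find real gains $K_i$ such that the closed-loop matrix, excluding the exosystems, is Hurwitz and $y(t)\to y^*$ for all initial conditions.

## 3 The Error Channel

This section reduces faithfulness to an algebraic condition on the Laplacian resolvent.

### 3.1 The Zero Dynamics

Let $\xi$ collect the deviations $\hat y^i_j-y_j^*$ for $j\ne i$, together with $\varsigma-\varsigma^*$. Then (4)–(5) take the form
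$$\dot\xi=\mathsf A\xi+\mathsf B(y-y^*),\qquad e=\mathsf C\xi+Q_D(y-y^*). \tag{8}$$
Deleting row and column $j$ of $L$ leaves a positive definite matrix. Hence the protocol is exponentially stable, and the eigenvalues of $\mathsf A$ are real and nonpositive.

For $s\in\mathbb H$, define
$$\Gamma(s)=(sI+\delta L)^{-1}=\sum_k\frac{\phi_k\phi_k^\top}{s+\delta\lambda_k}.$$
Each $\Gamma_{jj}(s)$ is nonzero, since it is positive for real $s$ and has nonzero imaginary part otherwise. The rows $i\ne j$ of $sI+\delta L$ annihilate column $j$ of $\Gamma$. Comparing with (4), the transfer function from $y_j$ to $\hat y^i_j$ is $\Gamma_{ij}/\Gamma_{jj}$. The transfer matrix of (8) is therefore
$$Z(s)=\left[\frac{\Gamma_{ij}(s)}{\Gamma_{jj}(s)}\,Q_{ij}\right]_{i,j}+\frac1sR^\top R.$$
We call $s\in\mathbb H$ a *zero* if $\det Z(s)=0$.

**Lemma 3.1.** *The following are equivalent:*

*(a) The NE model is faithful.*

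*(b) The matrix $A_Z=\mathsf A-\mathsf BQ_D^{-1}\mathsf C$ is Hurwitz.*

*(c) There is no zero in $\mathbb H$.*

*Proof.* Eliminating $y$ gives $\dot\xi=A_Z\xi+\mathsf BQ_D^{-1}e$ and $y-y^*=Q_D^{-1}(e-\mathsf C\xi)$. Thus (b) implies (a).

Suppose $Z(s)v=0$ with $v\ne0$. Then
$$y-y^*=\exp(st)v,\qquad\xi=\exp(st)(sI-\mathsf A)^{-1}\mathsf Bv \tag{9}$$
solves (8) with $e\equiv0$, and its real or imaginary part violates faithfulness. Thus (a) implies (c).

Finally, $\det(sI-A_Z)\det Q_D=\det(sI-\mathsf A)\det Z(s)$, so the eigenvalues of $A_Z$ in $\mathbb H$ are exactly the zeros. A null vector of $A_Z$ gives a constant solution with $e=0$. Its estimates are exact, so (2) holds and the vector vanishes by Assumption 2.2. Hence $A_Z$ is nonsingular, and (c) implies (b). ∎

### 3.2 The Resolvent Identity

Replacing $(s,\delta,R)$ by $(s/\delta,1,R/\sqrt\delta)$ leaves $Z$ unchanged. We therefore set $\delta=1$ in this subsection and in the proofs of Sections 4 and 6.

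Substitute $v_j=\Gamma_{jj}z_j$ into $Z(s)v=0$. Then $s$ is a zero if and only if some $z\ne0$ satisfies
$$\sum_j\Gamma_{ij}Q_{ij}z_j+\frac{\Gamma_{ii}}sR_i^\top R_iz_i=0,\qquad i=1,\dots,N. \tag{10}$$
For such a $z$, define
$$M_{ij}=z_i^{\mathsf H}Q_{ij}z_j,\qquad r_i=\|R_iz_i\|^2,\qquad m_k=\phi_k^\top M\phi_k.$$
Note that $a^{\mathsf H}Mb=\operatorname{col}(a_iz_i)^{\mathsf H}Q\operatorname{col}(b_iz_i)$. For a strongly monotone game, it follows that
$$\operatorname{Re}m_k\ge0,\quad|\operatorname{Im}m_k|\le\kappa(Q)\operatorname{Re}m_k,\quad\operatorname{Re}m_1>0,\quad\sum_km_k=z^{\mathsf H}Q_Dz>0. \tag{11}$$
Multiplying (10) by $z_i^{\mathsf H}$ and summing over $i$ yields
$$\sum_k\frac{m_k}{s+\lambda_k}+\sum_{i,k}\frac{r_i(\phi_k)_i^2}{s(s+\lambda_k)}=0. \tag{12}$$

**Lemma 3.2.** *Fix $G$, the dimensions $p_i$, and $R$.*

*(a) Every strongly monotone game with $\kappa(Q)=0$ has a faithful NE model.*

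*(b) If no strongly monotone game with $\kappa(Q)\le\bar\kappa$ has a zero $\mathrm i\omega$ with $\omega>0$, then all these games have faithful NE models.*

*Proof.* (a) Here $m_k\ge0$ and $m_1>0$. For $s>0$, the left side of (12) is positive. For $s\in\mathbb H$ with $\operatorname{Im}s>0$, every nonzero term has argument in $[-\pi,0)$, and $m_1/s$ has negative imaginary part. So (12) fails in both cases. Conjugation covers $\operatorname{Im}s<0$.

(b) For $\theta\in[0,1]$, the matrix $S+\theta W$ has the same diagonal blocks as $Q$ and has index $\theta\kappa(Q)$. Along this path, $A_Z$ is continuous and has no eigenvalue on the imaginary axis. It is Hurwitz at $\theta=0$ by (a), and hence also at $\theta=1$. ∎

## 4 NE Certification under Equality Constraints

We first identify the exceptional graphs and give a method for constructing zeros. The solution of Problem 1 then follows.

**Lemma 4.1.** *If $G$ is neither complete nor a star, there is a real symmetric $V$ with zero diagonal such that $V\mathbf 1=0$ and $\operatorname{tr}(VL^\dagger)>0$.*

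*Proof.* Suppose not. Then $L^\dagger$ is orthogonal to the linear space of symmetric matrices with zero diagonal and zero row sums. Hence $L^\dagger=D+\mathbf 1b^\top+b\mathbf 1^\top$ for some $D=\operatorname{diag}(d_i)$ and some vector $b$. Multiplying by $L$ on the right gives $DL=I-\mathbf 1c^\top$ for some $c$. Entrywise,
$$d_ia_{ij}=c_j\quad(i\ne j),\qquad d_i\deg(i)=1-c_i.$$

Since $G$ is not complete, some vertex $j$ has a non-neighbor, so $c_j=0$. A neighbor $k$ of $j$ then has $d_k=0$, which forces $c_l=0$ for all $l\ne k$. The second equation gives $d_l\ne0$ for $l\ne k$. The first now gives $a_{lm}=0$ for all distinct $l,m\ne k$. Thus $G$ is a star, a contradiction. ∎

The constructions use the following *correction*. Let all $p_i=2$ and $z_i=\zeta$, and denote the left side of (10) by $\pi_i$. For each $i$, choose $j\ne i$ with $\Gamma_{ij}\ne0$. Such a $j$ exists, since otherwise row $i$ of $\Gamma^{-1}=sI+L$ would have no off-diagonal entry. Add to $Q_{ij}$ the real matrix $\Delta_i$ defined by
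$$\Delta_i\zeta=-\pi_i/\Gamma_{ij}. \tag{13}$$
Then (10) holds exactly, and the diagonal blocks of $Q$ are unchanged.

**Lemma 4.2.** *Let $\delta=1$, $\bar\kappa>0$ and $\rho\ge0$. Let $U,V$ be real symmetric matrices such that $U\mathbf 1=V\mathbf 1=0$, $V$ has zero diagonal, and $\bar\kappa U\pm V\succ0$ on $\mathbf 1^\perp$. Suppose that $\alpha=\operatorname{tr}(UL^\dagger)$ and $\beta=\operatorname{tr}(VL^\dagger)$ satisfy*
$$|\alpha-\rho|<\bar\kappa\beta. \tag{14}$$
*Then, for every sufficiently small $\omega>0$, some strongly monotone game with $p_i=2$ and $\kappa(Q)<\bar\kappa$ has the zero $\mathrm i\omega$. If $\rho=0$, the game is unconstrained. Otherwise, exactly two agents have one scalar constraint each.*

*Proof.* Start from $Q^0=U\otimes I_2+V\otimes\Theta$, whose diagonal blocks are $U_{ii}I_2\succ0$. If $\rho>0$, take
$$R_1=\omega\sqrt{N\rho}\,[1\ \ 0],\qquad R_2=\omega\sqrt{N\rho}\,[0\ \ 1].$$
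As $\omega\to0$,
$$\Gamma(\mathrm i\omega)=\frac{\mathbf 1\mathbf 1^\top}{\mathrm iN\omega}+L^\dagger+O(\omega).$$
Because $U$ and $V$ have zero row sums, the residuals $\pi_i$ at $s=\mathrm i\omega$ are bounded, and
$$\sum_i\pi_i=(\alpha-\rho+\mathrm i\beta)\zeta+O(\omega).$$
The correction (13) produces $Q=Q^0+\Delta$ with the zero $\mathrm i\omega$, where $\Delta_i\zeta=-\mathrm iN\omega\pi_i+O(\omega^2)$. In particular, $\Delta=O(\omega)$.

It remains to check monotonicity and the index. Both $Q^0$ and its transpose vanish on $\mathcal C=\mathbf 1\otimes\mathbb R^2$. The compression of $Q$ to $\mathcal C$ is therefore
$$\frac1N\sum_i\Delta_i=\omega\big(\beta I_2-(\alpha-\rho)\Theta\big)+O(\omega^2).$$
Apply the congruence that scales $\mathcal C$ by $\omega^{-1/2}$ and fixes $\mathcal C^\perp$. The off-diagonal blocks become $O(\omega^{1/2})$, so the transformed matrix converges to
$$\big(\beta I_2-(\alpha-\rho)\Theta\big)\oplus Q^0|_{\mathcal C^\perp}.$$
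The second summand is unitarily similar to the direct sum of $U+\mathrm iV$ and $U-\mathrm iV$, restricted to $\mathbf 1^\perp$. By the hypotheses, both summands have positive definite Hermitian part and index below $\bar\kappa$. Continuity and congruence invariance complete the proof. ∎

Define
$$\kappa^\star(G)=\begin{cases}\infty,&G\text{ is complete},\\ \sqrt{N+\dfrac1{N-1}},&G\text{ is a star and }N\ge3,\\ 0,&\text{otherwise}.\end{cases}$$

**Theorem 4.1.** *Let $G$ satisfy Assumption 2.1 and let $\delta>0$.*

*(i) Every strongly monotone game with $\kappa(Q)\le\kappa^\star(G)$ has a faithful NE model, for all dimensions and all local equality constraints.*

*(ii) Let $\bar\kappa>\kappa^\star(G)$. There is $\omega_0>0$, depending only on $G$ and $\bar\kappa$, with the following property. For each $\omega\in(0,\delta\omega_0)$, some strongly monotone constrained game with $p_i=2$ and $\kappa(Q)<\bar\kappa$ has the zero $\mathrm i\omega$. It thus has a trajectory with $e\equiv0$ and nonconstant periodic $y$.*

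*(iii) Every neighborhood of the game constructed in (ii) contains a nonempty open set of games having a trajectory with $e\equiv0$ and unbounded $y$.*

*Proof.* We prove (i) and (ii) for each type of graph, and then (iii).

*1) Complete graphs.* Here $\Gamma_{ij}/\Gamma_{jj}=1/(s+1)$ for $i\ne j$. Hence
$$(s+1)Z(s)=Q+sQ_D+(1+1/s)R^\top R.$$
This matrix has positive definite Hermitian part on $\mathbb H$, so Lemma 3.1 gives (i). Part (ii) is vacuous.

*2) Graphs that are neither complete nor stars.* Part (i) is Lemma 3.2(a). For (ii), take $V$ from Lemma 4.1 and $U=c(I-\mathbf 1\mathbf 1^\top/N)$ with $c>\|V\|/\bar\kappa$. Lemma 4.2 applies with $\rho=\alpha$.

*3) Stars, part (i).* Let agent 1 be the hub. Put
$$n=N-1,\qquad f=\operatorname{col}(s+1,1,\dots,1),\qquad g=\operatorname{col}(0,1,\dots,1).$$
Multiplication by $sI+L$ verifies that
$$s(s+1)(s+N)\Gamma(s)=ff^\top+s(s+N)\operatorname{diag}(g).$$
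Multiplying (10) by $z_i^{\mathsf H}$ therefore gives
$$(Mf)_1=-r_1\frac{s+1}s,\qquad(Mf)_l=-s(s+N)M_{ll}-r_l\Big(s+N+\frac1s\Big),\quad l\ge2. \tag{15}$$

Suppose that $s=\mathrm i\omega$, with $\omega>0$, is a zero. Set $d=\sum_{l\ge2}M_{ll}$ and $r=\sum_{l\ge2}r_l$. Summing (15) over the leaves yields
$$g^{\mathsf H}Mf=\omega^2d-Nr-\mathrm i\,(N\omega d+r\omega-r/\omega).$$
The hub contributes $\bar f_1(Mf)_1=-r_1|s+1|^2/s$, which is imaginary. No entry of $f$ vanishes, so strong monotonicity gives
$$\operatorname{Re}f^{\mathsf H}Mf=\omega^2d-Nr>0.$$
Thus $d>0$ and $\theta:=r/(\omega^2d)\in[0,1/N)$. It follows that
$$|g^{\mathsf H}Mf|>\omega d\,(N-\theta).$$

The Hermitian part of $M$ is positive semidefinite, so the Cauchy–Schwarz inequality gives $\operatorname{Re}g^{\mathsf H}Mg\le nd$. By (3),
$$|g^{\mathsf H}Mf|^2\le(1+\kappa(Q)^2)\cdot nd\cdot\omega^2d\,(1-N\theta).$$
Since $(N-\theta)^2\ge N^2(1-N\theta)$, the last two displays imply
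$$1+\kappa(Q)^2>N^2/n=1+\kappa^\star(G)^2.$$
Lemma 3.2(b) now proves (i).

*4) Stars, part (ii).* Choose $d>1$ so close to $1$ that $\chi=N\sqrt{d/n}$ satisfies $\chi^2-1<\bar\kappa^2$. With $s=\mathrm i\omega$, set
$$\tau=\frac2{\chi^2}-1,\qquad b=\omega^2d-\mathrm iN\omega d,\qquad\nu=(1-\tau)\operatorname{Im}b,\qquad\mu=\frac{d-1-\mathrm i\nu/n}{n-1}.$$
Let $\mathcal V=\operatorname{span}\{g,f\}\subset\mathbb C^N$. Define $M$ to be block diagonal on $\mathcal V\oplus\mathcal V^\perp$, equal to $\mu I$ on $\mathcal V^\perp$, and specified on $\mathcal V$ by
$$\begin{bmatrix}g^{\mathsf H}Mg&g^{\mathsf H}Mf\\f^{\mathsf H}Mg&f^{\mathsf H}Mf\end{bmatrix}=\begin{bmatrix}n+\mathrm i\nu&b\\\tau\bar b&\omega^2d\end{bmatrix}.$$

The diagonal of $M$ is real. For the hub, the choice of $\nu$ gives
$$|s+1|^2M_{11}=(f-g)^{\mathsf H}M(f-g)=\omega^2d+n+\mathrm i\nu-b-\tau\bar b\in\mathbb R.$$
For a leaf, $M_{ll}=(n+\mathrm i\nu)/n^2+(1-1/n)\mu=d/n$.

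Since $Mf\in\mathcal V$, its leaf entries all equal $b/n=-s(s+N)M_{ll}$. Moreover, $\bar f_1(Mf)_1=\omega^2d-b=\mathrm iN\omega d$. Hence (15) holds with
$$r_1=\frac{N\omega^2d}{1+\omega^2},\qquad r_l=0\quad(l\ge2).$$
Take $Q_{ij}=(\operatorname{Re}M_{ij})I_2+(\operatorname{Im}M_{ij})\Theta$ and $R_1=\sqrt{r_1}I_2$, and leave the other agents unconstrained. Then $Q_{ij}\zeta=M_{ij}\zeta$, so (10) holds with $z_i=\zeta$.

The matrix $Q$ is unitarily similar to $M\oplus\overline M$, so it suffices to check monotonicity and the index for $M$. As $\omega\to0$, $\mu$ tends to a positive number. In the basis $(g/\sqrt n,\ f/(\omega\sqrt d))$, the form on $\mathcal V$ tends to
$$\begin{bmatrix}1&-\mathrm i\chi\\\mathrm i\tau\chi&1\end{bmatrix}=H_1+\mathrm iH_2,\qquad H_1=\begin{bmatrix}1&-\mathrm i/\chi\\\mathrm i/\chi&1\end{bmatrix},\quad H_2=\frac{1-\chi^2}\chi\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
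Here $H_1\succ0$ because $\chi>1$. The roots of $\det(kH_1-H_2)$ are $k=\pm\sqrt{\chi^2-1}$, so the limiting index is below $\bar\kappa$. This proves (ii) for all small $\omega$.

*5) Part (iii).* In both constructions, (10) holds with $z_i=\zeta$. Move $s$ slightly from $\mathrm i\omega$ into the open right half-plane. The residuals are then small, and (13) removes them by an arbitrarily small change of $Q$. The new $A_Z$ has an eigenvalue with positive real part. This property persists under further small perturbations, and (9) supplies the unbounded trajectory. ∎

**Remark 4.1.** The threshold is not monotone in the edge set. For $N\ge4$, adding one edge to a star lowers it from more than $\sqrt N$ to zero. Removing one edge from a complete graph lowers it from infinity to zero. Both case studies of Wang et al. (2026) are strongly monotone potential games, so they fall under part (i).

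**Remark 4.2.** Theorem 4.1 is a worst-case statement over games. The constructed games depend on $\delta$ and $\omega$, and they become ill-conditioned as $\omega/\delta\to0$. There is no conflict with results that choose a large gain after the game is fixed.

## 5 Decentralized NE Seeking for Linear Dynamics

We now relate the zeros to Problem 2. Monotonicity is not assumed in the next theorem.

**Assumption 5.1.** For each $i$, the pair $(A_i,B_i)$ is stabilizable, $E_i$ is diagonalizable with spectrum in $\Omega$, and $\begin{bmatrix}A_i-\sigma I&B_i\\C_i&0\end{bmatrix}$ has full row rank for every $\sigma\in\Omega$.

**Lemma 5.1** (Fisher and Fuller, 1958; Ballantine, 1970). *If all leading principal minors of a real (respectively, complex) square matrix $Y$ are nonzero, then $Y\Psi$ is Hurwitz for some real (respectively, complex) diagonal matrix $\Psi$.*

The necessity argument and the low-gain step below adapt classical servomechanism theory (Davison, 1976a,b). A small proportional term makes Lemma 5.1 applicable while keeping the static form (7).

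**Theorem 5.1.** *Under Assumptions 2.1, 2.2 and 5.1, the following are equivalent:*

*(a) Problem 2 is solvable by the static decentralized gains (7).*

*(b) The system (1), (4)–(6), with $w=0$, is stabilizable by centralized state feedback.*

*(c) No element of $\Omega\setminus\{0\}$ is a zero.*

*For a fixed game, graph and set $\Omega$, condition (c) fails for at most finitely many $\delta>0$.*

*Proof.* Clearly (a) implies (b). Write $\eta_\sigma=\operatorname{col}(\eta_{i,\sigma})$. For $\sigma\ne0$, equations (6) and (8) show that $\tilde\eta_\sigma=\eta_\sigma+\mathsf C(\sigma I-\mathsf A)^{-1}\xi$ obeys
$$\dot{\tilde\eta}_\sigma=\sigma\tilde\eta_\sigma+Z(\sigma)(y-y^*). \tag{16}$$
If $\ell^{\mathsf H}Z(\sigma)=0$ with $\ell\ne0$, then $|\ell^{\mathsf H}\tilde\eta_\sigma|$ is constant under every input. Thus (b) implies (c).

Now assume (c). In Steps 1–3 we set $F$, $h$ and $w$ to zero, which does not affect the closed-loop matrix.

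*1) Local stabilization.* We have
$$\begin{bmatrix}A_i&B_i\\R_iC_i&0\end{bmatrix}=\begin{bmatrix}I&0\\0&R_i\end{bmatrix}\begin{bmatrix}A_i&B_i\\C_i&0\end{bmatrix},$$
and this matrix has full row rank. Together with stabilizability of $(A_i,B_i)$, the PBH test shows that the $(x_i,\varsigma_i)$-subsystem is stabilizable. Stabilize it by $u_i=K_i^0\operatorname{col}(x_i,\varsigma_i)+v_i$. The cascade with (4) is stable. Let $T(s)$ be its strictly proper transfer matrix from $v$ to $e$.

For $\sigma\in\Omega$, let $(y_i,\varsigma_i)$ be the amplitude of the steady response to the input $\exp(\sigma t)v_i$. Define
$$P_{\sigma,i}v_i=y_i\quad(\sigma\ne0),\qquad P_{0,i}v_i=y_i+R_i^\top\varsigma_i.$$
For $\sigma=0$, the response necessarily has $y_i\in\ker R_i$.

Each $P_{\sigma,i}$ is onto. Indeed, prescribe any $y_i$, taken in $\ker R_i$ if $\sigma=0$. The rank condition supplies matching $(x_i,u_i)$. The multiplier is $R_iy_i/\sigma$ if $\sigma\ne0$ and can be chosen freely if $\sigma=0$. The feedback law then determines $v_i$.

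With $P_\sigma=\operatorname{blkdiag}(P_{\sigma,i})$ and $\Pi$ the orthogonal projector onto $\ker R$,
$$T(\sigma)=Z(\sigma)P_\sigma\quad(\sigma\ne0),\qquad T(0)=(Q\Pi+I-\Pi)P_0.$$
The left factors are nonsingular by (c) and Assumption 2.2. Each $\det(P_{\sigma,i}\Lambda_i)$ is a nonzero polynomial in the entries of $\Lambda_i$. Hence some real $\Lambda=\operatorname{blkdiag}(\Lambda_i)$ makes every $X_\sigma=T(\sigma)\Lambda$ nonsingular.

*2) Proportional action.* Set $v=\Lambda(v'-\mu e)$. This respects (7), since $e_i$ is linear in $(x_i,\hat y^i_{-i},\varsigma_i)$. For small $\mu>0$, stability persists. The transfer matrix from $v'$ to $e$ at $\sigma$ becomes
$$Y_\sigma=(X_\sigma^{-1}+\mu I)^{-1}.$$
The principal minors of $X_\sigma^{-1}+\mu I$ are monic polynomials in $\mu$, so we can choose $\mu$ to make all of them nonzero. By Jacobi's complementary minor identity, all principal minors of $Y_\sigma$ are nonzero too.

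*3) The internal model.* By Lemma 5.1, choose diagonal matrices $\Psi_\sigma$ such that $Y_\sigma\Psi_\sigma$ is Hurwitz and $\Psi_{\bar\sigma}=\overline{\Psi_\sigma}$. The feedback $v'=\epsilon\sum_\sigma\Psi_\sigma\eta_\sigma$ is real and decentralized.

Apply the change of variables used in (16) to the stable system of Step 2, now for every $\sigma\in\Omega$. It gives $\dot{\tilde\eta}_\sigma=\sigma\tilde\eta_\sigma+Y_\sigma v'$. At $\epsilon=0$, the closed-loop matrix is block diagonal, with one Hurwitz block and the blocks $\sigma I$. First-order perturbation moves the semisimple eigenvalue $\sigma$ to the points $\sigma+\epsilon\vartheta+o(\epsilon)$, where $\vartheta$ ranges over the eigenvalues of $Y_\sigma\Psi_\sigma$. The closed loop is therefore Hurwitz for small $\epsilon>0$.

*4) Convergence.* Restore $F$, $h$ and $w$, keeping the gains $K_i$. Every trajectory approaches a steady state that is a sum of modes $\exp(\sigma t)$ with $\sigma\in\Omega$. Comparing coefficients of $\exp(\sigma t)$ in (6) shows that every mode of $e$ vanishes. By (c), every nonconstant mode of $y$ vanishes. The constant mode satisfies (2), so $y\to y^*$. This proves (a).

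Finally, for $\sigma\ne0$, $\det Z(\sigma)$ is rational in $\delta$. As $\delta\to0$, $Z(\sigma)$ tends to $Q_D+R^\top R/\sigma$, whose Hermitian part is $Q_D\succ0$. The rational function is thus not identically zero and has finitely many roots. ∎

Combining Theorems 4.1 and 5.1 gives the following.

**Corollary 5.1.** *Under Assumptions 2.1 and 5.1, Problem 2 is solvable for every $\delta>0$ and every strongly monotone game with $\kappa(Q)\le\kappa^\star(G)$. Conversely, let $\bar\kappa>\kappa^\star(G)$, $p_i=2$ and $\Omega\ne\{0\}$. For every sufficiently large $\delta$, some strongly monotone game with $\kappa(Q)<\bar\kappa$ makes Problem 2 unsolvable, whatever the plants.*

**Remark 5.1.** The gains above are implemented locally, but their construction uses the plant models and the whole game. Theorem 5.1 is an existence result and does not provide a synthesis from noisy local data.

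**Remark 5.2.** Corollary 5.1 is consistent with Wang et al. (2026, Theorem 4.1), which is conditional on the feasibility of a semidefinite program. As stated, that program is infeasible for $N\ge3$. In their notation, it implies
$$A_{\mathrm{cl},i}P_i+P_iA_{\mathrm{cl},i}^\top\preceq-P_i^2/\alpha_i,\qquad P_i\succeq\tau_iI.$$
The estimator rows give $A_{\mathrm{cl},i}$ a left eigenvector with eigenvalue $-\delta\deg(i)$. Testing the inequality on this vector yields $\tau_i\le2\alpha_i\delta\deg(i)$. Each neighbor block $A_{\mathrm{cl},ij}$ contains a submatrix $\delta I$, so $\gamma_i\ge\delta\deg(i)$. This contradicts the constraint $\tau_i>2\alpha_i\gamma_i$.

## 6 NE Certification without Multipliers

The zero threshold in Theorem 4.1 comes from the parameter $\rho$ in (14), that is, from the multiplier. This suggests using the feasible-subspace optimality model of Lawrence et al. (2021). Let the columns of $\Phi_i$ be an orthonormal basis of $\ker R_i$, and replace (5) by the local error
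$$e_i=\operatorname{col}\Big(R_iy_i-h_i,\ \Phi_i^\top\Big(\sum_jQ_{ij}\hat y^i_j+F_i\Big)\Big). \tag{17}$$
Faithfulness is defined as before. A noncomplete graph has $\lambda_2<\lambda_N$, and we put
$$\kappa^\circ(G)=\sqrt{\frac{\lambda_N+\lambda_2}{\lambda_N-\lambda_2}}.$$

**Theorem 6.1.** *Let $G$ be a noncomplete graph satisfying Assumption 2.1, and let $\delta>0$. The model (4), (17) is faithful for every strongly monotone game with $\kappa(Q)\le\kappa^\circ(G)$. If $G$ is vertex-transitive, no larger constant has this property.*

*Proof.* If $e\to0$, the component of $y_i-y_i^*$ orthogonal to $\ker R_i$ tends to zero. So do its estimates, because (4) is stable and acts componentwise. The remaining components form an unconstrained game with blocks $\Phi_i^\top Q_{ij}\Phi_j$. Its index is at most $\kappa(Q)$, and its error tends to zero. Agents with no remaining component only relay estimates, which does not affect Section 3. It thus suffices to treat unconstrained games, and by Lemma 3.2(b) to exclude zeros $\mathrm i\omega$ with $\omega>0$.

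Suppose $\mathrm i\omega$ is a zero. Write $\kappa=\kappa^\circ(G)$ and $b=\lambda_N$, and define
$$\tau=\frac{1+\kappa^2}{\kappa b+\omega},\qquad q(\lambda)=\frac{1+\mathrm i\kappa-\mathrm i\tau\lambda}{\lambda+\mathrm i\omega}=\frac{1+\mathrm i\kappa-\tau\omega}{\lambda+\mathrm i\omega}-\mathrm i\tau.$$
Since $\sum_km_k$ is real and (12) holds with $r_i=0$,
$$\operatorname{Re}\sum_kq(\lambda_k)m_k=0. \tag{18}$$
Direct expansion gives
$$(\lambda^2+\omega^2)\operatorname{Re}[(1-\mathrm i\kappa)q(\lambda)]=\tau\kappa\lambda(b-\lambda),$$
$$(\lambda^2+\omega^2)\operatorname{Re}[(1+\mathrm i\kappa)q(\lambda)]=\frac{\kappa\big[(1+\kappa^2)\lambda(\lambda-\lambda_2)+2\kappa\omega(b-\lambda)+2\omega^2\big]}{\kappa b+\omega},$$
where the second identity uses $(\kappa^2-1)b=(1+\kappa^2)\lambda_2$. On $\{0\}\cup[\lambda_2,b]$, the first expression is nonnegative and the second is positive.

By (11), we can write $m_k=\alpha_k(1+\mathrm i\kappa)+\beta_k(1-\mathrm i\kappa)$ with $\alpha_k,\beta_k\ge0$. Equation (18) forces every $\alpha_k$ to vanish. Because $\sum_km_k$ is real, every $\beta_k$ then vanishes as well. This contradicts (11).

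For sharpness, let $\bar\kappa>\kappa'>\kappa^\circ(G)$. Let $\mathcal E_2$ and $\mathcal E_N$ be the eigenprojectors of $L$ for $\lambda_2$ and $\lambda_N$, each divided by its rank. Vertex transitivity makes all their diagonal entries equal to $1/N$. In Lemma 4.2, take
$$U=\mathcal E_2+\mathcal E_N+\epsilon(I-\mathbf 1\mathbf 1^\top/N),\qquad V=\kappa'(\mathcal E_2-\mathcal E_N),\qquad\rho=0.$$
As $\epsilon\downarrow0$, $\alpha/\beta\to\kappa^\circ(G)^2/\kappa'<\bar\kappa$, so (14) holds for small $\epsilon>0$. The resulting game is unconstrained and has an imaginary zero. For this game (17) coincides with (5), up to an orthogonal change of basis, so the model is not faithful. ∎

## 7 An Illustrative Example

The following instance can be checked by hand. Four planar agents communicate over a cycle with $\delta=30$. Even agents have $R_i=[1\ \ 0]$ and odd agents have $R_i=[0\ \ 1]$. With indices modulo 4 and $X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, let
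$$120Q_{ii}=1200I-60(-1)^iX,\quad120Q_{i,i\pm1}=-601I+220\Theta,\quad120Q_{i,i+2}=6I-440\Theta.$$

In the real Fourier basis of the cycle, $120Q$ is the direct sum of the two blocks $1194I\pm60X+440\Theta$ and
$$\begin{bmatrix}4I&-60X\\-60X&2408I-880\Theta\end{bmatrix}.$$
The last block is congruent to $4I\oplus(1508I-880\Theta)$. Hence the game is strongly monotone, with $\kappa(Q)=220/377<0.59$.

At $s=\mathrm i$, the estimator transfer functions for adjacent and opposite agents are
$$\frac{30(60+\mathrm i)}{1799+120\mathrm i}\qquad\text{and}\qquad\frac{1800}{1799+120\mathrm i}.$$
Also, $120(Q_{ii}-\mathrm iR_i^\top R_i)\zeta=(1200-60\mathrm i)\zeta$. The identity
$$(1200-60\mathrm i)(1799+120\mathrm i)+60(60+\mathrm i)(-601+220\mathrm i)+1800(6-440\mathrm i)=0$$
then gives $Z(\mathrm i)(\mathbf 1\otimes\zeta)=0$. With suitable initial estimates and multipliers, all four agents can follow circles
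$$y_i(t)=y_i^*+c\operatorname{col}(\cos t,\sin t)$$
of any radius $c$ while $e\equiv0$. If $\mathrm i\in\Omega$, no controller stabilizes the augmented system.

*1) Changing the graph.* The same game has a faithful NE model on the four-vertex star, since $220/377<\sqrt{13/3}$. The star has fewer edges than the cycle and half its algebraic connectivity.

*2) Changing the NE model.* On the cycle itself, the model (17) is faithful, since $220/377<\kappa^\circ(G)=\sqrt3$.

## 8 Conclusions

For strongly monotone quadratic games with local equality constraints, we determined on every connected, undirected, unweighted graph the exact skewness up to which a vanishing KKT error always certifies the NE. Potential games are always certified, but only complete graphs and stars admit a positive margin that is uniform over games. Under Assumption 5.1, zero-error oscillations at internal model frequencies are the only obstruction to static decentralized NE seeking. Removing the multiplier restores a positive margin on every graph. The exact multiplier-free threshold without vertex transitivity, extensions to directed graphs and nonquadratic costs, and a synthesis of these gains from noisy data are not settled here.
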